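# Length-Bounded Disjoint Paths in Planar Graphs with Congestion 2

Claude

*Autonomous unpublished manuscript*

**Abstract—** Séguin-Charbonneau and Shepherd showed that, in a planar graph, a constant fraction of the value of a fractional multiflow can be routed integrally with congestion 2. Their paths travel to the boundary of a region and back, with no control on length. We ask whether long detours are the price of congestion 2, and show that they are not. Given an undirected planar graph with nonnegative edge lengths, and a fractional solution of value $F$ on paths of length at most $L$, we route $\Omega(\varepsilon^6/\log^4(2/\varepsilon))\,F$ pairs with congestion 2 on paths of length at most $(1+\varepsilon)L$. The algorithm runs in polytime and handles node as well as edge capacities. For fixed $\varepsilon$, this is a constant-factor approximation for the unweighted problem with a common length bound. Both relaxations are needed against the linear program. Congestion 1 fails on the usual grid example, and we show that any constant congestion forces a loss polynomial in $1/\varepsilon$. One step of the proof is a length-bounded version of rooted clustering, which holds in every directed graph.

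**Keywords—** Disjoint paths, length-bounded flows, planar graphs, rooted clustering

## 1. Introduction

We consider the maximum disjoint path problem when every path has to be short. An instance consists of an undirected planar graph $G=(V,E)$ on $n$ nodes, edge lengths $\ell\ge 0$, and *demands* $s_1t_1,\dots,s_kt_k$ with $s_i\neq t_i$. The two *terminals* of a demand are *siblings*. Demand $i$ has a length bound $L_i>0$, and we put $L=\max_i L_i$. Each node or edge $w$ has a capacity $u(w)$, which is a positive integer or $\infty$.

A *routing* chooses one path for each demand in some subset. It has *congestion* $c$ if each $w$ lies on at most $c\,u(w)$ of these paths. The aim is to route as many demands as possible within their length bounds. Writing $\mathcal P_i$ for the set of $s_i$–$t_i$ paths of length at most $L_i$, the natural relaxation is

$$
\max \sum_i x_i\quad\text{s.t.}\quad x_i=\sum_{P\in\mathcal P_i}f(P)\le 1\ \ \forall i,\qquad \sum_{P\ni w}f(P)\le u(w)\ \ \forall w\in V\cup E,\qquad f\ge 0. \tag{1}
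$$

We write OPT for its optimal value.

Even without lengths, (1) has an $\Omega(\sqrt n)$ integrality gap on a grid-like graph [9]. A little congestion removes this gap. For planar graphs with edge capacities, Chekuri, Khanna and Shepherd obtained an $O(\log n)$ gap with congestion 2 [3], and then a constant gap with congestion 4 [4]. Séguin-Charbonneau and Shepherd obtained a constant gap with congestion 2 [18]. In general graphs, congestion 2 gives a polylogarithmic gap [7]. These algorithms abandon the fractional paths and send the terminals to a crossbar or a face boundary, which may be far away.

Less is known when lengths matter. Guruswami et al. [10] gave an $O(\sqrt{|E|})$-approximation for length-bounded edge-disjoint paths. Randomized rounding [16] preserves lengths, but its congestion grows with $n$. For disjoint *shortest* paths without congestion, approximation within $n^{1/2-\delta}$ is NP-hard [1], and there are parameterized inapproximability results in planar graphs [6]. A length slack of $1+\varepsilon$ has recently proved useful in planar network design [11]. We know of no earlier constant-factor bound for (1) in planar graphs, for any constant congestion and any constant length slack.

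Our main result is that congestion 2 requires almost no detours.

**Theorem 1.1.** *Let $G$ be planar and $0<\varepsilon\le1$. There is a polytime algorithm which, given a solution to (1) of value $F$ as a list of weighted paths, routes*
$$\Omega\big(\varepsilon^{6}/\log^{4}(2/\varepsilon)\big)\cdot F$$
*demands with congestion 2, with demand $i$ on a path of length at most $L_i+\varepsilon L$. If all capacities are at least 2, the same holds with no capacity exceeded.*

With zero lengths and only edge capacities, this is the main theorem of [18].

We may take $F\geq\mathrm{OPT}$ at the cost of doubling $\varepsilon$. Round the lengths down to multiples of $\varepsilon L/n$, which changes the length of a path by at most $\varepsilon L$. Then solve (1) in a time-expanded network.

With a common bound, the paths have length at most $(1+\varepsilon)L$. With different bounds, one obtains lengths $(1+\varepsilon)L_i$ by keeping the best group of demands whose bounds agree within a factor 2. This loses a further factor $O(1+\log(L/\min_iL_i))$, which is $O(\log n)$ for unit lengths.

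The grid example rules out congestion 1. The length slack cannot be removed either.

**Theorem 1.2.** *For every integer $c\ge1$ there is $\gamma>0$ with the following property. For all small $\varepsilon>0$ there is a planar instance, with unit lengths, unit edge capacities and a common bound $L$, in which any routing with congestion $c$ and lengths at most $(1+\varepsilon)L$ has $O(\varepsilon^{\gamma})\,\mathrm{OPT}$ demands.*

The algorithm works as follows. We cut $G$ into well-connected *pieces*, counting length as mass, so that a typical flow path meets only about $1/\varepsilon$ pieces. Each large piece contains *hubs*, which are families of many short disjoint rings around a well-connected centre (Section 3). Almost every flow path may have been cut, but the paths now have few hops once the pieces are contracted. This lets us group the pieces into disjoint territories, each served by one hub (Section 4). Inside a territory, Phase 1 joins terminals to the centre by *stub paths*. Phase 2 joins the two stubs of each demand along a ring of its own. Each phase has congestion 1, so we need neither the Okamura-Seymour Theorem nor the capacity sharing of [18].

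Phase 1 must select siblings together without lengthening their paths. We treat it as a separate problem in Section 2. The key is that the rooted clustering theorem of [18] holds for *directed* graphs, so we can apply it in a digraph where every path to the root is short. Theorem 1.2 is proved in Section 5.

## 2. Rooted Clustering with Lengths

In this section $D$ is any digraph with unit arc capacities and a *root* $o$. Distinct terminals come in pairs $s_i,t_i$ with values $d_i\in[0,1]$. The instance is *normalized* if some feasible flow simultaneously sends $d_i$ from each of $s_i$ and $t_i$ to $o$, for all $i$. We use the Paired Cluster Capture Theorem, whose clusters come from the confluent flows of [5].

**Theorem 2.1** ([18, Theorem 2.3], directed case). *In a normalized instance one can find in polytime arc-disjoint subgraphs, called clusters, and amounts $0\le d_i'\le d_i$ with $\sum_i d_i'=\Omega(\sum_i d_i)$, such that the following holds. Each terminal with a positive amount is assigned to one cluster, which contains a directed path from it to $o$. The total amount assigned to any cluster is $O(1)$.*

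We add lengths to this statement.

**Theorem 2.2** (Short Stubs). *Let the arcs have lengths $\ell\ge0$, let $0<B_i\le B$ for each pair, and let $0<\lambda\le 1/4$. Suppose the instance is normalized by a flow of cost at most $\sum_i d_iB_i$. Then one can find in polytime $\Omega(\lambda^2\sum_i d_i)$ pairs, and a directed path to $o$ from each of their terminals, such that:*

1. *paths of different pairs are arc-disjoint;*
2. *the two paths of pair $i$ have total length at most $B_i+3\lambda B$.*

### 2.1. Potentials

Consider any feasible single-sink flow problem with nonnegative lengths. Let $g$ be a minimum-cost flow with acyclic support. LP duality gives a potential $\pi$ with $\pi(o)=0$ such that, for each arc $vw$:

- **(P1)** if $g(vw)>0$, then $\pi(v)-\pi(w)\ge\ell(vw)$;
- **(P2)** if $\pi(v)-\pi(w)>\ell(vw)$, then $g$ saturates $vw$.

By (P1), *every* directed $v$–$o$ path in the support of $g$ has length at most $\pi(v)$. In particular, $\pi\ge0$ on the support. Replacing $\pi$ by $\max(\pi,0)$ therefore preserves both properties, so we assume $\pi\ge0$.

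### 2.2. Analysis

*Proof of Theorem 2.2:* Take $g$ and $\pi$ for the reduced supplies $\lambda d_i$. Put $\Pi_i=\pi(s_i)+\pi(t_i)$ and
$$p=\sum_{vw}\max\{0,\ \pi(v)-\pi(w)-\ell(vw)\}.$$
Summing the potential drops along $g$, and using (P1) and (P2), gives $\lambda\sum_i d_i\Pi_i\ge p$. Summing them along the given flow gives $\sum_i d_i\Pi_i\le\sum_i d_iB_i+p$. Hence
$$\sum_i d_i\Pi_i\le\frac1{1-\lambda}\sum_i d_iB_i\le\sum_i d_i(B_i+2\lambda B).$$

Call pair $i$ *good* if $\Pi_i\le B_i+3\lambda B$, and let $q$ be the fraction of $\sum_i d_i$ on good pairs. Since $\Pi_i-B_i\ge -B$ for every pair, we have $-q+3\lambda(1-q)\le2\lambda$. Thus $q\ge\lambda/2$.

The good pairs, with values $\lambda d_i$, form a normalized instance in the support of $g$. Their total value is at least $\frac12\lambda^2\sum_i d_i$. Apply Theorem 2.1 to this instance. Repeatedly select a pair with positive amount, and discard every pair that has a terminal assigned to one of its (at most two) clusters. Each step discards a total amount $O(1)$, so we select $\Omega(\lambda^2\sum_i d_i)$ pairs.

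Route each selected terminal inside its cluster. Different pairs use different clusters, and the paths of pair $i$ have total length at most $\Pi_i$. ∎

## 3. Pieces and Hubs

### 3.1. Overview

We first reduce to the case where all nodes have capacity 1 and edges are uncapacitated.

Cap all capacities at $k$. Subdivide each edge by a node that takes over its capacity. Move each terminal to its own new leaf of capacity 1, attached by an edge of length 0. Give each flow path a private parallel copy of every edge it uses, and delete whatever carries no flow.

The edges at a node $v$ now have load at most 1 each, and at most $2u(v)$ in total. Going around $v$, divide them into groups of consecutive edges, closing a group when its load reaches 2. There are $p\le u(v)$ groups, each of load at most 3. Replace $v$ by a $p\times p$ grid of zero-length edges, and attach group $j$ to the top of column $j$. A flow path from group $j$ to a different group $j'$ follows column $j$, row $j$ and column $j'$.

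The new graph is planar and its node loads are at most 6, so $f/6$ is feasible for unit node capacities. Every terminal-to-terminal path meeting the grid of $v$ uses its top row. Hence congestion 2 in the new graph gives congestion 2 in the old one. For the last sentence of Theorem 1.1, begin by replacing $u$ with $\lfloor u/2\rfloor\ge u/3$ and $f$ with $f/3$.

From now on $G$, $f$ and $F$ refer to the reduced instance, embedded in the sphere. Let $y(e)$ be the flow on edge $e$, called its *weight*, and delete the edges of weight 0. Each edge has weight at most 1, and the edges at any node have total weight at most 2.

We write $\delta_W(T)$ for the set of edges between $T$ and $W\setminus T$. Given node masses $\nu$, a connected set $Q$ is *$\alpha$-expanding* if
$$y(\delta_Q(T))\ge\alpha\min\{\nu(T),\nu(Q\setminus T)\}\qquad\text{for all }T\subseteq Q.$$

**Lemma 3.1.** *There is an absolute constant $0<\alpha\le 1$ with the following property. Given a planar graph with edge weights $y$ and node masses $\mu\ge0$, one can partition $V$ in polytime into connected pieces such that:*

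1. *the cut edges (those between different pieces) have total weight at most $\mu(V)$;*
2. *each piece is $\alpha$-expanding for $\nu(v)=\mu(v)+y(\text{cut edges at }v)$.*

We apply the lemma with a parameter $0<\eta\le1$, chosen in Section 4, and the masses
$$\mu(v)=(\text{flow with an end at }v)+\frac1{\eta L}\sum_{e\ni v}y(e)\ell(e).$$
Since $\sum_e y(e)\ell(e)\le LF$, we obtain
$$y(\text{cut edges})\le 4F/\eta,\qquad \nu(V)\le12F/\eta. \tag{2}$$
For every node set $T$, the definition of $\mu$ gives
$$\sum_{e\text{ with an end in }T}y(e)\ell(e)\le\eta L\,\nu(T). \tag{3}$$

A piece $Q$ is *large* if $\alpha\nu(Q)\ge2\cdot10^4$ and no node has more than half its mass. Otherwise it is *small*. Put
$$\beta=\frac{\alpha}{4\cdot10^4},\qquad h=\frac{2\eta L}{\beta}.$$

A *hub* in $Q$ consists of a *centre* $Z\subseteq Q$, a region $U$ of the sphere, and a family of *rings*, such that:

- **(H1)** the rings are at least $\beta\nu(Q)$ node-disjoint connected subgraphs of $G[Q]$, each of total length at most $h$;
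- **(H2)** every path of $G$ from a node outside $U$ to $Z$ meets every ring;
- **(H3)** $y(\delta_Q(T))\ge2\beta\nu(T)$ for all $T\subseteq Q\setminus Z$.

**Lemma 3.2.** *Every large piece has three hubs with pairwise disjoint regions. They can be found in polytime.*

We need three hubs because the two ends of a flow path may lie in two of the regions.

**Lemma 3.3.** *For each hub in $Q$ one can find in polytime a flow in $G[Q]$, of at most $y(e)$ on each edge $e$, that sends $\beta\nu(v)$ from every $v\in Q$ to $Z$ and has the following property. For each integer $j\ge0$, the nodes that send flow on some path longer than $jh$ have total mass at most $2^{-j}\nu(Q)$.*

The rest of this section proves these three lemmas.

### 3.2. Cutting the Graph into Pieces

We peel off minimal sparse sets, as in [4]. We do this three times and then appeal to the excluded $K_{3,3}$, following the pattern of Klein, Plotkin and Rao [13]. Counting boundary edges as mass goes back to Räcke [15]. A related decomposition for bounded treewidth appears in [8].

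*Proof of Lemma 3.1:* We use induction on $|V|$, and may assume that $G$ is connected.

*Peeling.* To peel a connected set $W$ at rate $\theta$, fix a node $w\in W$. Call $T\subseteq W-w$ *sparse* if $y(\delta_W(T))<\theta\mu(T)$. A sparse set has a sparse component $T'$. Add to $T'$ all components of $W\setminus T'$ that avoid $w$. The result, a *filling* of $T$, is sparse and connected, and has a connected complement in $W$.

Suppose a sparse set exists, and let $S$ be a filling of it. Let $A(S)$, the *anchors* of $S$, be the nodes of $S$ with a neighbour in $W\setminus S$. While $S\setminus A(S)$ contains a sparse set, replace $S$ by a filling of that set. The filling lies in $S\setminus A(S)$, because $(W\setminus S)\cup A(S)$ is connected and contains $w$. So $S$ shrinks each time.

When this stops, output $S$ and continue with $W\setminus S$ in place of $W$. The connected set $W\setminus S$ at this moment is the *apex* of $S$. Once no sparse set is left, output the remainder with $w$ as its only anchor.

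Sparse sets can be found by minimum cut computations. Peeling cuts edges of weight at most $\theta\mu(W)$, and each output set $S$ satisfies
$$y(\delta_S(T))\ge\theta\mu(T)\qquad\text{for all }T\subseteq S\setminus A(S). \tag{4}$$

*Three rounds.* Let $\theta_i=100^{-i}$. Peel $V$ at rate $\theta_1$, each resulting set at rate $\theta_2$, and each set resulting from that at rate $\theta_3$. Consider sets $S_1\supseteq S_2\supseteq S_3$ from the three rounds. A connected subset of $S_3$ is *full* if it meets each of $A(S_1),A(S_2),A(S_3)$.

The set $S_3$ cannot contain three disjoint full sets. This is clear if some $S_i$ is a remainder, since it then has only one anchor. Otherwise the three apexes are connected, and are disjoint from each other and from $S_3$. Together with three disjoint full sets, they would form a $K_{3,3}$ minor.

*Splitting.* Start with the parts produced by round 3, and let $\nu$ always include the edges cut so far. If a full part $Q$ has a cut with
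$$y(\delta_Q(T))<\theta_4\min\{\nu(T),\nu(Q\setminus T)\},$$
replace $Q$ by the components of the two sides. The minimum such ratio in a planar graph can be approximated within a constant factor [13], [17]. So in polytime we either find such a cut or certify that $Q$ is $\alpha$-expanding, for an absolute constant $\alpha$. Continue until all full parts are certified.

If one side of a split has no full component, charge the cut to the mass of that side. These nodes are never charged again. A split with a full component on both sides occurs at most once in each $S_3$, since two such splits would give three disjoint full sets. Hence splitting cuts weight at most $2\theta_4\nu(V)$, where $\nu$ is taken at the end.

Let $c_1,c_2,c_3$ be the weights cut in the three rounds, and $c_4$ the weight cut by splitting. Then $c_i\le\theta_i\mu(V)$ for $i\le3$, and $c_4\le2\theta_4(\mu(V)+2\sum_i c_i)$. It follows that $c_4\le3\theta_4\mu(V)$ and $\sum_i c_i\le0.02\,\mu(V)$.

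*Recursion.* For each set $S_i$ from round $i$, apply (4) to the union of the final parts in $S_i$ that miss $A(S_i)$. The edges leaving this union within $S_i$ were all cut after round $i$. So, over all sets from round $i$, these parts have $\mu$-mass at most
$$\frac{c_{i+1}+\dots+c_4}{\theta_i}\le0.03\,\mu(V).$$
The parts that are not full therefore have $\nu$-mass at most $(0.09+0.04)\mu(V)$ in total.

Each such part is a proper subset of $V$, since an uncut $V$ is full. Apply induction to each of them, with masses $\nu$. This does not affect the full parts, and the total weight cut is at most $0.15\,\mu(V)$. ∎

### 3.3. Finding Hubs

Fix a large piece $Q$, viewed as a connected plane graph. Cuts and faces in this subsection are those of $Q$. Put $m=\nu(Q)$ and $a=\lfloor\alpha m/10^4\rfloor$, so that $a\ge2$ and $a\ge2\beta m$. By expansion,
$$y(\delta(X))\le100a\quad\Longrightarrow\quad \nu(X)\le0.01m\ \text{ or }\ \nu(X)\ge0.99m. \tag{5}$$

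For $\rho\le100a$, call $X$ *$\rho$-light* if $y(\delta(X))\le\rho$ and $\nu(X)\le m/2$. Every single node is 2-light. A node set or subgraph is *$\rho$-central* if no $\rho$-light set contains all its nodes.

We measure distances between faces in the dual graph, where crossing $e$ costs $y(e)$. The lengths $\ell$ play no part in this metric. The argument below is in the spirit of the ratcatcher of Seymour and Thomas [19], and uses fundamental cycles as in [14].

#### 3.3.1. The mainland

Fix a face $z$ and a radius $r\ge 0$. A face is *near* if it is within distance $r$ of $z$, and *far* otherwise. The *sea* is the union of the near open faces and the open edges with near faces on both sides. It is connected.

The components of its complement are *islands*. Each island consists of a component $K$ of the graph left after deleting the sea's edges, together with all faces of $K$ except the one containing the sea.

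**Lemma 3.4.** *If $r\le40a$, exactly one island is $100a$-central. The nodes of any other island lie in a $(2r+1)$-light set.*

*Proof:* Shrink each island to a node. The faces of the resulting plane graph are the near faces. Take a shortest-path tree $\mathcal T^*$ from $z$ in its dual. The edges not crossed by $\mathcal T^*$ form a spanning tree $\mathcal T$.

Choose a node $K$ such that each component, or *branch*, of $\mathcal T-K$ has mass at most $m/2$. The cut around a branch is dual to a fundamental cycle of $\mathcal T^*$, so it has weight at most $2r+1\le100a$. Thus every branch is $(2r+1)$-light.

It remains to show that $K$ is $100a$-central. Suppose it lies in a $100a$-light set $X$. By (5), the branches have total mass at least $0.99m$, and each has mass at most $0.01m$. Order them by their tree edges around $K$. Let $Y$ be a union of consecutive branches with mass between $m/4$ and $m/2$.

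Take a face in each of the two angles at $K$ that delimit this run. Join these faces by their path in $\mathcal T^*$, and close the curve through $K$. The curve crosses no edge of $\mathcal T$, so it separates $Y$ from the other branches. It crosses edges of total weight at most $2r$. Hence
$$y(\delta(Y\setminus X))\le 2r+100a\le180a<\alpha m/5.$$
But $m/5\le\nu(Y\setminus X)\le m/2$, which contradicts expansion. ∎

We call this island the *mainland* $M(z,r)$. It shrinks as $r$ grows, since each island at a larger radius lies in an island at the smaller one. Let $C(z,r)$ be its boundary, and let $Z(z,r)$ be the set of nodes of $Q$ not in its interior.

The mainland is not a single node. So $C(z,r)$ is a connected subgraph with at least one edge, and each of its edges separates a near face from a far one.

#### 3.3.2. Choosing centres

**Lemma 3.5.** *Let $\rho\in\{a,10a\}$, and let $K$ be a connected $\rho$-central subgraph. Then some face $z$ incident with an edge of $K$ has $Z(z,\rho)$ $\rho$-central.*

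*Proof:* Let $X$ be an inclusion-maximal connected $\rho$-light set containing a given node of $K$. Any component of $Q-X$ with mass at most $m/2$ is $\rho$-light, so by (5) it could be added to $X$. Hence $Q-X$ is connected, and $\delta(X)$ is dual to a cycle of weight at most $\rho$.

Since $K$ is central, it has an edge $e\in\delta(X)$. Let $z$ be a face incident with $e$, and let $w$ be the end of $e$ outside $X$. At radius $\rho$, all edges of $\delta(X)$ lie in the sea. The mainland is connected and central, so it avoids $X$. Also, $w$ is incident with $z$. Thus $X+w\subseteq Z(z,\rho)$.

If a $\rho$-light set contained $X+w$, its component containing $X+w$ would contradict the maximality of $X$. ∎

#### 3.3.3. Three disjoint hubs

*Proof of Lemma 3.2:* Apply Lemma 3.5 with $K=Q$ to find a face $z_0$ such that $Z(z_0,10a)$ is $10a$-central. For $j=1,2,3$, let $C_j=C(z_0,10ja)$.

*Each $C_j$ is $10a$-central.* Let $V'$ be the node set of $M(z_0,10ja)$, and let $V''=Z(z_0,10ja)$. Both sets are $10a$-central. They cover $Q$ and intersect in $V(C_j)$, and no edge joins $V'\setminus V''$ to $V''\setminus V'$.

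Suppose a $10a$-light set $X$ contains $C_j$. Then the cuts around $X\cup V'$ and $X\cup V''$ are contained in $\delta(X)$. The masses of these two sets sum to $m+\nu(X)\le1.01m$. By (5), one of them is $10a$-light, a contradiction.

Now Lemma 3.5 gives a face $z_j$, incident with an edge of $C_j$, such that $Z_j=Z(z_j,a)$ is $a$-central. The $j$th hub has centre $Z_j$. Its region $U_j$ is the complement of $M_j=M(z_j,2a)$.

*The regions are disjoint.* Let $O_j$ be the sea of $z_j$ at radius $2a$. A face incident with an edge of $C_j$ has distance within 1 of $10ja$ from $z_0$. For $i\ne j$, faces incident with edges of $C_i$ and of $C_j$ are therefore at distance at least $9a$ from each other. So the union of $C_i$ and the closure of $O_i$ is a connected set that avoids $O_j$.

This set lies in a single island of $z_j$. Since $C_i$ is $10a$-central and $4a+1\le10a$, Lemma 3.4 shows that this island is $M_j$. Thus $O_i\subseteq M_j$, and likewise $O_j\subseteq M_i$.

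The region $U_j$ is a face of a plane graph, so it is connected. It avoids $O_i$ and contains $O_j$. Hence it lies in the island $M_i$, and $U_i\cap U_j=\emptyset$.

*Property (H1).* Choose $\theta$ uniformly from $[0,1)$, and consider the $a$ subgraphs $C(z_j,r)$ for $r=a+\theta,\ a+1+\theta,\dots,2a-1+\theta$. The edges at a node weigh at most 2 in total, so the faces around it are within distance 1 of each other. A node of $C(z_j,r)$ touches a face at distance at most $r$ from $z_j$, and one at distance greater than $r$. These subgraphs are therefore node-disjoint.

An edge $e$ lies on $C(z_j,r)$ only for $r$ in an interval of length at most $y(e)$. By (3), the expected total length of the $a$ subgraphs is at most $\eta Lm$. Fix a value of $\theta$ that attains this bound. At least $a/2\ge\beta m$ of the subgraphs have length at most $2\eta Lm/a\le h$. We take these as the rings.

*Property (H2).* For $a\le r\le2a$, a node outside $U_j$ lies in $M(z_j,r)$, while $Z_j$ avoids the interior of $M(z_j,r)$. A path between them must meet the boundary $C(z_j,r)$. Since $G$ is plane, it does so at a node.

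*Property (H3).* If $\nu(T)\le m/2$, use expansion. Otherwise $Q\setminus T$ has mass less than $m/2$ and contains $Z_j$, so $y(\delta(T))>a\ge2\beta m$.

Finally, the face $z_j$ determines the construction, and only polynomially many values of $\theta$ need be tried. Property (H3) is a maximum flow test. So we can find the hubs by trying all triples of faces. ∎

### 3.4. Reaching a Hub

A bound on the average distance to a hub would not be enough. A flow path meets many pieces, and we cannot choose which of them will serve it. This is why we need an exponential tail.

*Proof of Lemma 3.3:* Contract $Z$ to a root, and replace each edge by two opposite arcs of capacity $y(e)$. The supplies $\beta\nu$ can be routed, by (H3). Take $g$ and $\pi$ as in Section 2.1. All flow paths from $v$ have length at most $\pi(v)$.

For $t\ge0$, let $T_t=\{v:\pi(v)>t\}$. By (P1), no flow enters $T_t$, so exactly $\beta\nu(T_t)$ leaves it. Call an edge *steep* if the potentials of its ends differ by more than its length. By (P2), the steep edges of $\delta_Q(T_t)$ weigh at most $\beta\nu(T_t)$. By (H3), the other edges of this cut weigh at least $\beta\nu(T_t)$.

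Integrate this over $jh\le t\le(j+1)h$. An edge $e$ that is not steep contributes at most $y(e)\ell(e)$, and contributes only if it has an end in $T_{jh}$. By (3),
$$h\beta\,\nu(T_{(j+1)h})\le\eta L\,\nu(T_{jh}).$$
Since $h\beta=2\eta L$, the mass at least halves at each step. ∎

## 4. A Congestion 2 Algorithm with Short Paths

We now prove Theorem 1.1. Put $J=\lceil\log_2(144/\eta)\rceil$ and $R=\lceil16/\eta\rceil$. Choose $\eta=\Theta(\varepsilon/\log(2/\varepsilon))$ small enough that
$$Jh\le\varepsilon L/8. \tag{6}$$
Compute the pieces, three hubs in each large piece, and the flows of Lemma 3.3.

### 4.1. Discarding Flow

Orient each flow path from $s_i$ to $t_i$. For each piece it meets, call its first node in that piece an *entry node*. An entry node either starts the path or follows a cut edge on it. So the paths with entry node $v$ carry flow at most $\nu(v)$.

In particular, the flow meeting a piece $Q$ is at most $\nu(Q)$. The flow meeting a small piece is $O(1)$. This is immediate if $\nu(Q)<2\cdot10^4/\alpha$. If instead a node $v$ has more than half the mass, then $\nu(Q-v)\le2/\alpha$ by expansion, and at most one unit of flow uses $v$.

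A node of a large piece is *remote* if it sends flow to one of the three hubs on a path longer than $Jh$. By Lemma 3.3 and (2), remote nodes have total mass at most $3\cdot2^{-J}\cdot12F/\eta\le F/4$. Discard all paths with a remote entry node.

Also discard all paths with more than $R$ cut edges. By (2), these carry at most $F/4$. Flow of value at least $F/2$ remains.

### 4.2. Territories

Given a linear order on the nodes of a graph, a node $w$ is *weakly $R$-reachable* from $v$ if $w$ is the least node on some $v$–$w$ path with at most $R$ edges.

**Theorem 4.1** ([12, Theorem 1.6]). *Every planar graph has an order in which at most $\binom{R+2}{2}(2R+1)$ nodes are weakly $R$-reachable from any node.*

The proof in [12] constructs this order in polytime. We apply it to the graph obtained by contracting each piece.

A remaining flow path $P$ meets a connected set of at most $R+1$ pieces. Call the least of them the *home* of $P$. It is weakly $R$-reachable from each of these pieces.

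Now give the pieces uniformly random priorities, as in the rounding of [2]. Each piece joins the *territory* of the highest-priority piece that is weakly $R$-reachable from it. The territories are disjoint.

Altogether, $O(R^4)$ pieces are weakly $R$-reachable from the pieces met by $P$. We *keep* $P$ if its home has the highest priority among them. In that case all of $P$ lies in the territory of its home, and so does the home itself.

Each path is kept with probability $\Omega(R^{-4})$. By the method of conditional expectations, we can fix priorities for which the kept paths carry flow $\Omega(F/R^4)$.

### 4.3. The Two Phases and the Overall Routing

Let $F_Q>0$ be the kept flow with home $Q$. We route $\Omega(\varepsilon^2F_Q)$ demands inside the territory of $Q$. If $Q$ is small, then $F_Q=O(1)$ and one kept path suffices.

Suppose $Q$ is large. Each path has both ends outside at least one of the three regions. Choose a hub such that the kept paths with home $Q$ and both ends outside its region $U$ carry at least $F_Q/3$. From now on we use only these paths.

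*Phase 1.* Let $P$ be such a path, with entry node $v$ in $Q$. Send $\beta f(P)/6$ from each end of $P$, along $P$, to $v$. Forward both amounts to $Z$ in proportion to the flow of $v$ from Lemma 3.3. Stop each resulting walk at its first node in $Z$.

The portions along the paths $P$ put load at most $\beta/3$ on any node. Each $v$ forwards at most $\beta\nu(v)/3$, so the forwarded flow is at most one third of the flow of Lemma 3.3. It therefore brings at most $2/3$ into any node. All node loads are thus at most 1.

The two terminals of demand $i$ send the same amount $d_i$, and $\sum_i d_i\ge\beta F_Q/18$. No entry node is remote, so by (6) the cost of this flow is at most $\sum_i d_i(L_i+\varepsilon L/4)$.

Form a digraph on the territory as follows. Replace each node $v$ by a zero-length arc $v^-v^+$, and each edge $vw$ by arcs $v^+w^-$ and $w^+v^-$ of length $\ell(vw)$. Place each terminal $v$ at $v^-$, and merge the nodes $v^+$ with $v\in Z$ into a root. Apply Theorem 2.2 with
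$$B_i=L_i+\varepsilon L/4,\qquad B=2L,\qquad\lambda=\varepsilon/12.$$
We obtain $\Omega(\varepsilon^2F_Q)$ demands, each with two stubs to $Z$ of total length at most $L_i+3\varepsilon L/4$. Stubs of different demands are node-disjoint in $G$.

*Phase 2.* The hub has at least $\beta\nu(Q)\ge\beta F_Q$ rings. So we can give distinct rings to $\Omega(\varepsilon^2F_Q)$ of the selected demands. By (H2), both stubs of a demand meet its ring. The union of the two stubs and the ring therefore contains an $s_i$–$t_i$ path of length at most
$$L_i+3\varepsilon L/4+h\le L_i+\varepsilon L.$$
Any node lies on the stubs of at most one demand and on at most one ring. So the congestion is 2.

The territories are disjoint, and a demand can be routed only in the territory containing its terminals. In total we route
$$\Omega(\varepsilon^2F/R^4)=\Omega\big(\varepsilon^6/\log^4(2/\varepsilon)\big)\,F$$
demands. This proves Theorem 1.1. ∎

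## 5. The Need for Length Slack

*Proof of Theorem 1.2:* Hidden constants in this section depend on $c$. Let $N$ be a large integer and $W=N^{c+3}$. Consider the $k=N^2W$ segments
$$Y=pX+q,\qquad 0\le X\le W+1,\qquad p\in[N],\ q\in[NW].$$
Each contains $W$ points of the box $[W]\times[2NW]$, and each such point lies on at most $N$ segments. A point of the box on more than $c$ segments is a *site*. At each site, independently choose $c+1$ of its segments uniformly at random, and call them *tied* there.

*Every large set contains a tied group.* Fix a set $I$ of $2(c+1)NW$ segments. They have $2(c+1)NW^2$ incidences with the box. Points on at most $c$ segments of $I$ account for at most $2cNW^2$ of these. So at least $2W^2$ points lie on more than $c$ segments of $I$.

At each of these points, the tied group lies in $I$ with probability at least $N^{-(c+1)}$. The probability that $I$ contains no tied group is therefore at most $\exp(-2W^2/N^{c+1})=e^{-2k}$. There are at most $2^k$ sets $I$, so we can fix the ties so that every such $I$ contains a tied group.

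*Forcing the paths.* Consider any family of segments across a vertical strip, where the coefficients and the sides of the strip are integers of size $N^{O(1)}$. Make a plane graph by placing nodes at the ends and crossings, with Euclidean edge lengths. Node coordinates are rationals with denominators $N^{O(1)}$, so a node off a segment is at distance at least $N^{-O(1)}$ from it. Hence each segment is shorter, by at least $N^{-O(1)}$, than any other walk between its ends. After scaling and rounding, we get positive integer lengths $N^{O(1)}$ for which this margin is at least 2.

Apply this to our $k$ segments. Then replace each site, within a small disc, by a second such graph on the strip $|X|\le2$. In it, a segment of slope $p$ through the site is represented by $Y=pX$ if it is tied there, and by $Y=pX+1$ otherwise. The ends appear in order of slope on both sides, so the replacement preserves planarity. Split the origin of the small graph into a left node and a right node, joined by an edge of length 1. Exactly the $c+1$ tied segments use this edge.

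Multiply the lengths outside the discs by an integer exceeding the total length inside all discs. Each of the $k$ segments now corresponds to the unique shortest path between its ends. Attach terminals by pendant edges so that all these paths have the same length $L=N^{O(1)}$. Subdivide to obtain unit lengths, give each edge capacity 1, and leave the nodes uncapacitated.

*The gap.* No edge is on more than $c+1$ of the $k$ paths, so $\mathrm{OPT}\ge k/(c+1)$. If $\varepsilon<1/L$, these are the only paths that a routing may use. A routing with congestion $c$ contains no tied group, so it has fewer than $2(c+1)NW$ demands. The ratio exceeds $N/(2(c+1)^2)$. Taking $N=\lfloor\varepsilon^{-\gamma}\rfloor$, with $\gamma$ small enough that $\varepsilon<1/L$, completes the proof. ∎

These graphs have $N^{O(1)}$ nodes. So with no length slack, the gap is polynomial in $n$ for every constant congestion.

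## 6. Conclusions

For a common length bound, the planar integrality gap with congestion 2 and length slack $1+\varepsilon$ is $(1/\varepsilon)^{\Theta(1)}$. We have not tried to optimize the exponent, and it would be interesting to find its true value.

When the bounds $L_i$ vary widely, our constant-factor guarantee has additive error $\varepsilon L$, and our multiplicative guarantee loses a logarithmic factor. Removing that factor seems to require territories at different length scales to cross one another.

Finally, apart from the preprocessing, only the construction of hubs relies on the embedding itself. This suggests looking for an extension to other minor-closed families.

## References

[1] M. Bentert, F. V. Fomin, and P. A. Golovach, "Tight approximation and kernelization bounds for vertex-disjoint shortest paths," arXiv:2402.15348, 2024.

[2] G. Calinescu, H. Karloff, and Y. Rabani, "Approximation algorithms for the 0-extension problem," *SIAM J. Comput.*, vol. 34, 2005.

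[3] C. Chekuri, S. Khanna, and F. B. Shepherd, "Edge-disjoint paths in planar graphs," in *FOCS*, 2004, pp. 71–80.

[4] C. Chekuri, S. Khanna, and F. B. Shepherd, "Edge-disjoint paths in planar graphs with constant congestion," in *STOC*, 2006, pp. 757–766.

[5] J. Chen, R. D. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, and A. Vetta, "(Almost) tight bounds and existence theorems for single-commodity confluent flows," *J. ACM*, vol. 54, no. 4, 2007.

[6] R. Chitnis, S. Thomas, and A. Wirth, "Lower bounds for approximate (& exact) k-disjoint-shortest-paths," arXiv:2408.03933, 2024.

[7] J. Chuzhoy and S. Li, "A polylogarithmic approximation algorithm for edge-disjoint paths with congestion 2," in *FOCS*, 2012. arXiv:1208.1272.

[8] A. Ene, M. Mnich, M. Pilipczuk, and A. Risteski, "On routing disjoint paths in bounded treewidth graphs," arXiv:1512.01829, 2015.

[9] N. Garg, V. V. Vazirani, and M. Yannakakis, "Primal-dual approximation algorithms for integral flow and multicut in trees," *Algorithmica*, vol. 18, pp. 3–20, 1997.

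[10] V. Guruswami, S. Khanna, R. Rajaraman, B. Shepherd, and M. Yannakakis, "Near-optimal hardness results and approximation algorithms for edge-disjoint paths and related problems," *J. Comput. Syst. Sci.*, vol. 67, pp. 473–496, 2003.

[11] D E. Hershkowitz, R. Z. Huang, R. Jain, and M. Korimilli, "A little length slack goes a long way in planar length-constrained network design," arXiv:2611.17201, 2026.

[12] J. van den Heuvel, P. Ossona de Mendez, D. Quiroz, R. Rabinovich, and S. Siebertz, "On the generalised colouring numbers of graphs that exclude a fixed minor," *European J. Combin.*, vol. 66, 2017. arXiv:1602.09052.

[13] P. Klein, S. Plotkin, and S. Rao, "Excluded minors, network decomposition, and multicommodity flow," in *STOC*, 1993.

[14] R. J. Lipton and R. E. Tarjan, "A separator theorem for planar graphs," *SIAM J. Appl. Math.*, vol. 36, 1979.

[15] H. Räcke, "Minimizing congestion in general networks," in *FOCS*, 2002.

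[16] P. Raghavan and C. Thompson, "Randomized rounding: A technique for provably good algorithms and algorithmic proofs," *Combinatorica*, vol. 7, pp. 365–374, 1987.

[17] S. Rao, "Faster algorithms for finding small edge cuts in planar graphs," in *STOC*, 1992.

[18] L. Séguin-Charbonneau and F. B. Shepherd, "Maximum edge-disjoint paths in planar graphs with congestion 2," in *FOCS*, 2011.

[19] P. D. Seymour and R. Thomas, "Call routing and the ratcatcher," *Combinatorica*, vol. 14, 1994.
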